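# Information Retained by Optimal Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Rohwer measure generalisation by the posterior average of the $\delta$-divergence, and show that the optimal estimate is the $\delta$-average of the posterior. They also assert that this ideal estimate, together with the sample size, retains everything that has been learned. We determine when this is so.

The main results are: (1) for $\delta=0$ the ideal estimate is minimal sufficient, and the posterior can be stably reconstructed from it; (2) on a finite sample space of at least three points, the optimal estimate under any regular loss is sufficient for all priors if and only if it never leaves an exponential family containing the posterior, and reverse cross entropy is the only $f$-divergence with this property; (3) for every $\delta>0$ there are environments in which one observation carries arbitrarily much information about the true distribution, while the exact ideal estimate from a larger sample carries arbitrarily little.

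The fraction of information which the ideal estimate is guaranteed to retain is therefore one for $\delta=0$ and zero for every other $\delta$. The second case includes the Bayes predictive distribution.

# 1 Introduction

A neural network with weight $w$ specifies a distribution $p=p_w$ on a sample space $Z$. A prior on $w$ and a sample $z=[z_1,\dots,z_n]$ give a posterior, whose averages we write as $\langle\cdot\rangle_z$. A learning rule replaces this distribution of distributions by a single estimate, after which the data are usually discarded. What has been lost?

Zhu and Rohwer [ZR95] showed that the positive measure which minimises the posterior expected $\delta$-divergence is the *ideal estimate*

$$\widehat p_\delta=\langle p^\delta\rangle_z^{1/\delta}\quad(0<\delta\le1),\qquad \widehat p_0=\exp\langle\log p\rangle_z. \tag{1.1}$$

In their conclusions they state, without proof, that nothing is lost provided the sample size is kept. They also suggest that the estimate extends the Kalman filter, and that its distance from the probability measures plays the role of an ancillary statistic [ZR95, §§6, 10, A]. Sufficiency is put forward again in the sequel [ZR98].

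If true, this would meet Fisher's demand for an estimate which exhausts the data [Fis25], and would do so for any model. An optimally trained network could then continue learning, or be merged with another, without its training set. Estimates confined to a curved model cannot do this, and their asymptotic loss of information was the first subject of information geometry [Efr75, Ama85]. The ideal estimate is not confined to the model, so that theory does not decide the matter.

We show that the answer depends entirely on the divergence. The assertion and both suggestions are correct for $\delta=0$ (§3). The losses which give sufficient estimates have a geometric characterisation (§4), which singles out $\delta=0$ among all $f$-divergences (§5). For $\delta>0$ sufficiency holds in some important cases (§6), but in general it fails completely (§7). With $I$ denoting mutual information, and the infimum taken over sample spaces, sample sizes and finitely supported priors with $I(p;z)>0$,

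$$\inf\frac{I(p;\widehat p_\delta)}{I(p;z)}=\begin{cases}1,&\delta=0,\\0,&0<\delta\le1.\end{cases} \tag{1.2}$$

The mechanism behind §3 is classical. The posteriors form an exponential family, whose mean parameters determine its members [BN78] by minimum cross entropy [Csi75]. A related construction of distributions over weights appears in [JMJ99]. The principal contribution here is the converse theory of §§4–7.

Several neighbouring questions have been studied. Geometric averaging is characterised in [Gen84] by commuting with a common likelihood update, which is a different property. Predictive and classical sufficiency are related in [FLR00]. Whether a given representation determines the optimal prediction is considered in [Sev26, Che26]; we ask what the optimal prediction itself determines. A one-step prediction does not determine longer ones when the mixing distribution is free to vary [PZ26]. In our setting the prior is fixed and known, and the estimate is available to infinite precision.

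# 2 Ideal Estimates — Basic Concepts

The sample space $Z$ and the weight space are standard Borel spaces. The densities $p_w(y)$, with respect to a $\sigma$-finite measure $\mu$, are jointly measurable. Denote by $\mathcal P$ the probability measures on $Z$ and by $\widetilde{\mathcal P}$ the finite positive measures. The $\delta$-divergence is

$$D_\delta(p,q)=\frac1{\delta(1-\delta)}\int\left(\delta p+(1-\delta)q-p^\delta q^{1-\delta}\right). \tag{2.1}$$

Its limits are the cross entropy $D_1(p,q)=K(p,q)=\int(p\log(p/q)-p+q)$ and the reverse cross entropy $D_0(p,q)=K(q,p)$.

The prior is $\pi$, and $\langle\cdot\rangle$ is the prior average. Observations are independent given $p$. Only samples with $m(z):=\langle\prod_ip(z_i)\rangle>0$ are considered, and $\Pi_z$ is the posterior. For any distribution $\Pi$ of $p$, write $\widehat p_\delta[\Pi]$ for the average (1.1) taken over $\Pi$, and put $\widehat p_\delta[z]:=\widehat p_\delta[\Pi_z]$. The optimal estimate in $\mathcal P$ is the normalised ideal estimate [ZR95].

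**Definition 2.1 (Sufficiency)** An estimate is *sufficient*, for a given prior and sample size, if outside a null set any two samples with the same estimate have the same posterior.

All our estimates are functions of the posterior, so a sufficient one is minimal sufficient. It then generates the same Borel $\sigma$-field as the posterior [Bla56], and its mutual information with $p$ equals $I(p;z)$.

**Example 2.1** Let $Z=\{1,2,3\}$, with a uniform prior on

$$[1/2,1/6,1/3],\qquad[1/6,1/2,1/3],\qquad[1/3,1/3,1/3].$$

The samples $[1,2]$ and $[3,3]$ give posterior odds $3:3:4$ and $1:1:1$. In both cases $\widehat p_1$ is uniform. After a further observation of the point 1, its estimated probability is $23/60$ in the first case and $7/18$ in the second. Hence $\widehat p_1$ is not sufficient and cannot be updated recursively.

# 3 Sufficiency of the 0-Estimate

An estimate is defined only almost everywhere, but we need its values at the data points. We therefore assume in this section:

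**(R)** For each $y$, $\sup_wp_w(y)<\infty$. Moreover, $Z$ can be partitioned into countably many measurable cells such that $\langle|\log(p(y)/p(y'))|\rangle<\infty$ whenever $y,y'$ lie in the same cell, where $0/0:=1$.

This holds for every prior if $Z$ is countable, with single points as cells. It holds for every finitely supported prior, with cells defined by which densities vanish. It also holds, with one cell, for bounded densities with $\langle|\log p(y)|\rangle<\infty$.

Call $\Pi$ *bounded* if $d\Pi/d\pi$ is bounded. Under (R) every posterior is bounded.

**Lemma 3.1** *There is a set $Z_0$ of full $\mu$-measure with the following property. If $\Pi,\Pi'$ are bounded, $c>0$, and $\widehat p_0[\Pi]\ge c\,\widehat p_0[\Pi']$ almost everywhere, then the inequality holds at every point of $Z_0$.*

***Proof:*** Discard the null cells. In each remaining cell fix $y_0$, and put $\ell_y:=\log(p(y)/p(y_0))$. This is a measurable map into the separable space $L_1(\pi)$. Keep those $y$ for which $\ell_y$ lies in the support of the image of $\mu$. They have full measure in the cell. Since

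$$\widehat p_0[\Pi](y)=\widehat p_0[\Pi](y_0)\exp\langle\ell_y\rangle_\Pi$$

is a continuous function of $\ell_y$, the inequality defines a closed subset of $L_1(\pi)$. This subset has full image measure, so it contains the support. □

**Theorem 3.2 (Sufficiency and reconstruction)** *Assume (R). Let $z,z'$ be samples from $Z_0$, of sizes $n,n'$.*

1. *If $\widehat p_0[z]=c\,\widehat p_0[z']$ with $c>0$, then*
$$K(\Pi_z,\Pi_{z'})+K(\Pi_{z'},\Pi_z)=(n-n')\log c. \tag{3.1}$$
*Hence the ideal estimate determines the posterior even when the sample size is unknown. The normalised estimate determines it when the sample size is known.*

2. *The posterior is the unique minimiser of $K(\Pi,\pi)$ among bounded $\Pi$ with $\widehat p_0[\Pi]\ge\widehat p_0[z]$.*

3. *Suppose $e^{-\epsilon}\widehat p_0[z]\le q\le\widehat p_0[z]$. If $\Pi$ minimises $K(\Pi,\pi)$ to within $\eta$ among bounded $\Pi$ with $\widehat p_0[\Pi]\ge q$, then $K(\Pi,\Pi_z)\le n\epsilon+\eta$.*

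***Proof:*** Since $x|\log x|$ is bounded on bounded intervals, $\widehat p_0[z](z_i)>0$ for each $i$. Let $\Pi$ be bounded, with $\widehat p_0[\Pi](z_i)>0$ for each $i$. Bayes' rule gives

$$K(\Pi,\Pi_z)=K(\Pi,\pi)-\sum_i\log\widehat p_0[\Pi](z_i)+\log m(z),$$

with all terms finite. Subtracting the case $\Pi=\Pi_z$,

$$K(\Pi,\Pi_z)=K(\Pi,\pi)-K(\Pi_z,\pi)+\sum_i\log\frac{\widehat p_0[z](z_i)}{\widehat p_0[\Pi](z_i)}. \tag{3.2}$$

By Lemma 3.1, the relations between estimates assumed in the theorem hold at the data points. For part 1, take $\Pi=\Pi_{z'}$ and add the same identity with $z,z'$ exchanged. For parts 2 and 3, note that $\Pi_z$ satisfies the constraint, and that the sum in (3.2) is at most $0$ and $n\epsilon$ respectively. □

It follows that $\widehat p_0$ obeys an exact recursion. One reconstructs the posterior, applies Bayes' rule to the new observation, and averages again. Estimates from separate samples can be merged in the same way. These are statements about information, and the computation may be expensive.

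**Example 3.1** For a Gaussian of unit variance whose mean has posterior $N(a,1/k)$, the ideal estimate is $e^{-1/(2k)}N(a,1)$. Its mass records the effective sample size $k$. Equation (3.1) shows that the mass can replace the sample size in every model satisfying (R).

# 4 Sufficient Estimates for Arbitrary Losses

Let $Z=\{1,\dots,k\}$ with $k\ge3$, and let $\mathcal P_+$ be the strictly positive distributions. The coordinate $x=\log p$, taken modulo constant vectors, identifies $\mathcal P_+$ with a linear space of dimension $k-1$. Its affine subspaces are the exponential families. Its linear functionals are $v\cdot x$ with $\sum_iv_i=0$.

A sample is described by its vector of counts $N$, and its likelihood is $p^N:=\prod_ip_i^{N_i}$. For two samples of the same size,

$$d\Pi_{N'}/d\Pi_N\propto e^{v\cdot x},\qquad v=N'-N. \tag{4.1}$$

In this section and the next, all priors are finitely supported on $\mathcal P_+$.

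**Definition 4.1 (Regular loss)** A loss $L(p,q)$ on $\mathcal P_+\times\mathcal P_+$ is *regular* if:

- $L$ and its gradient in $q$ are continuous.
- For every finitely supported $\Pi$, the function $\langle L(p,q)\rangle_\Pi$ has exactly one stationary point $q=S(\Pi)$, and this point minimises it.
- The point mass at $p$ has estimate $p$.

No invariance or decomposition property is assumed. The estimate $S$ is continuous in the atoms and weights of $\Pi$. Indeed, after a small perturbation the average loss still has a local minimum inside a given small ball about $S(\Pi)$, and this must be the new estimate.

**Theorem 4.1 (Characterisation of sufficient estimates)** *For a regular loss the following are equivalent.*

1. *The optimal estimate is sufficient for every prior and every sample size.*
2. *If $\Pi$ is supported in an exponential family, then $S(\Pi)$ belongs to that family.*
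3. *For every $q$ and every nonzero linear functional $v$, there is a tangent vector $\lambda$ at $q$ such that, for all $p$,*
$$\operatorname{sign}\big(\lambda\cdot\nabla_qL(p,q)\big)=\operatorname{sign}\big(v\cdot(\log p-\log q)\big).$$

***Proof:*** $1\Rightarrow2$. It suffices to treat a hyperplane $H=\{v\cdot x=c\}$. Suppose first that $v$ is integral, and write $v=N'-N$ with count vectors of equal size. Let $\Pi$ be supported in $H$, and suppose $q=S(\Pi)\notin H$.

Every mixture of $\Pi$ with the point mass at $q$ has estimate $q$. (This is the familiar convexity of the level sets of a Bayes act [Gne11].) Choose the prior so that $\Pi_N$ is the equal mixture, by dividing that mixture by $p^N$ and normalising. By (4.1), $\Pi_{N'}$ is an unequal mixture of the same two components. The posteriors differ and the estimates agree, a contradiction.

For general $v$, approximate it by rational vectors, move the atoms slightly onto the corresponding hyperplanes, and use the continuity of $S$.

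$2\Rightarrow3$. Take $q$ as the origin of the $x$-coordinates, and put $F(x):=\nabla_qL(p,q)$. Let $x\ne0$. As the weight on the two atoms $\pm x$ varies, the estimate moves continuously along their line from $-x$ to $x$, and so passes through $0$. Hence

$$F(-x)=-c(x)F(x),\qquad c(x)>0. \tag{4.2}$$

If $x_1,\dots,x_{k-1}$ is a basis, then $F(x_1),\dots,F(x_{k-1})$ are linearly independent. Otherwise (4.2) turns a linear relation into one with non-negative coefficients among $F(\pm x_1),\dots,F(\pm x_{k-1})$, for one choice of signs. The origin is then the estimate of a distribution on these points. But their affine hull misses the origin, contradicting 2.

Now fix $\lambda\ne0$. The zero set of $\lambda\cdot F$ contains no basis, so it lies in a hyperplane through $0$. By continuity $\lambda\cdot F$ has constant sign on each of the two open half-spaces. By (4.2) these signs are opposite, so $\lambda\cdot F$ vanishes on the hyperplane. There is thus a unique unit functional $v(\lambda)$ with

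$$\operatorname{sign}(\lambda\cdot F(x))=\operatorname{sign}(v(\lambda)\cdot x)\quad\text{for all }x.$$

The map $\lambda\mapsto v(\lambda)$ is odd. It is also continuous: if $\lambda_j\to\lambda$ and $v(\lambda_j)\to v'$, then $v(\lambda)\cdot x>0$ implies $v'\cdot x\ge0$, so $v'=v(\lambda)$. A continuous odd map between spheres of equal dimension is onto [Bor33]. This proves 3.

$3\Rightarrow1$. Suppose count vectors $N\ne N'$ of equal size give the same estimate $q$, again taken as origin. Choose $\lambda$ for $v=N'-N$. Stationarity and (4.1) give $\langle\lambda\cdot F\rangle_N=\langle e^{v\cdot x}\lambda\cdot F\rangle_N=0$. Hence

$$\big\langle(e^{v\cdot x}-1)\,\lambda\cdot F(x)\big\rangle_N=0.$$

The integrand is positive unless $v\cdot x=0$. So $v\cdot x=0$ at every atom, and the two posteriors coincide. □

Sufficiency alone thus selects the exponential geometry. It does not yet select the loss, since the fourth power of a Euclidean distance in $x$ also satisfies condition 3. The next section shows that restricting to information divergences removes this freedom.

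# 5 Uniqueness among Information Divergences

Consider $D_f(p,q)=\sum_iq_if(p_i/q_i)$, where $f\in C^2(0,\infty)$, $f''>0$ and $f(1)=f'(1)=0$. Put

$$\psi(u):=uf'(u)-f(u),\qquad\phi(u):=\psi(e^u).$$

Then $\partial D_f/\partial q_i=-\psi(p_i/q_i)$, $\phi(0)=0$ and $\phi'>0$. The divergence is a multiple of $D_0$ exactly when $\phi$ is linear.

The loss $D_f$ is regular. It is strictly convex in $q$, and a minimiser cannot have $q_i=0$, because $\psi$ is strictly increasing and moving mass to $i$ would reduce the loss. Its ideal estimate in $\widetilde{\mathcal P}$ solves $\langle\psi(p_i/q_i)\rangle_\Pi=0$ separately for each $i$.

**Theorem 5.1 (Uniqueness of reverse cross entropy)** *Suppose $D_f$ is not a multiple of $D_0$.*

1. *For every $k\ge3$, its optimal estimate in $\mathcal P$ is insufficient for some prior and sample size.*
2. *On some finite sample space, its ideal estimate in $\widetilde{\mathcal P}$ is insufficient for some prior at sample size two.*

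***Proof:*** 1. Assume sufficiency. We show that $\phi'$ is constant.

Fix $b<0$. The point $(1,1)$ is interior to the convex hull of the hyperbola $\gamma(u)=(e^u,e^{b-u})$. For any $u_3$ there are $u_1,u_2$ such that $(1,1)$ is interior to the triangle with vertices $\gamma(u_i)$. To find them, continue the segment from $\gamma(u_3)$ slightly beyond $(1,1)$ and take a transversal chord through its end.

Let $q_i$ be the barycentric coordinates of $(1,1)$, and put $p_i=q_ie^{u_i}$ and $p_i'=q_ie^{b-u_i}$. If $k>3$, split the third point into equal parts. These are probability distributions, and $q$ is the midpoint of $p,p'$ in the $x$-coordinates. By (4.2), for some $c>0$,

$$\phi(b-u_i)+c\,\phi(u_i)\quad\text{is independent of }i.$$

Both $c$ and the common value are determined by $u_1,u_2$, while $u_3$ may vary in a small interval. Therefore $\phi'(b-u)/\phi'(u)$ is locally constant in $u$. It is then constant, and equals 1 at $u=b/2$. So $\phi'(u)=\phi'(u')$ whenever $u+u'<0$, and $\phi'$ is constant.

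2. For $t\in(0,1)$, define the $C^1$ function $g=g_t(u)$ by $t\phi(u-g)+(1-t)\phi(-g)=0$. Then $g_t(0)=0$ and $g_t'(0)=t$. If every $g_t$ were linear, differentiation would give $\phi'((1-t)u)=\phi'(-tu)$ for all $t,u$, making $\phi$ linear. We can therefore choose $t,u_1,u_2$ and $u_3=(u_1+u_2)/2$ with $g(u_1)+g(u_2)\ne2g(u_3)$.

Define two distributions of $p$, first on the points $i=1,2,3$:

- Under $\Pi_1$, the three masses are $\epsilon e^{u_i}$ with probability $t$, and all equal $\epsilon$ otherwise.
- Under $\Pi_2$, they are $\epsilon e^{g(u_i)}$.

The two ideal estimates agree on these points. The ratio $p_1p_2/p_3^2$ equals 1 under $\Pi_1$ and a different constant under $\Pi_2$.

Under $\Pi_j$, spread the remaining mass over $l$ further points, in proportions given by an independent uniform permutation of a positive probability vector $\omega_j$. The ideal estimate is constant on these points and is continuous in $(\epsilon,\omega_j)$. At $\epsilon=0$ it equals $e(\omega_j)$, where $e(\omega)$ solves $\sum_a\psi(\omega(a)/e)=0$.

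If $e$ is constant for every $l$, it equals $1/l$, and differentiation shows that $\psi'$ is constant. Then $D_f$ is a multiple of $D_1$, and Example 2.1 applies. Otherwise, choose $l$ and $\omega_1$ so that $e(\omega_1)$ lies strictly between two other values of $e$. For small $\epsilon$, the intermediate value theorem gives an $\omega_2$ for which the two estimates agree everywhere.

All mixtures of $\Pi_1$ and $\Pi_2$ now have the same ideal estimate. Choose the prior so that the sample $[3,3]$ gives the equal mixture. The sample $[1,2]$ then gives an unequal one. □

# 6 Partial Sufficiency for $\delta>0$

The failure for $\delta>0$ does not appear in the standard examples. The next theorem gives some reasons.

**Theorem 6.1** *The estimate $\widehat p_\delta$, $0<\delta\le1$, is sufficient in each of the following cases.*

1. *The sample size is one and the prior is finitely supported.*
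2. *The model is regression with a fixed input distribution and Gaussian noise of fixed variance. The prior on the regression function $F$ is arbitrary, subject to $\langle F(x)^2\rangle<\infty$ for each input $x$.*
3. *$Z$ is countable, and $\delta$ lies outside a countable set depending only on the prior.*

***Proof:*** 1. As in Lemma 3.1, equality of two estimates almost everywhere implies equality at each $y$ for which the vector $(p_w(y))_w$ lies in its essential range. Let $z,z'$ be two such points with the same estimate. Put $a=p(z)/\langle p(z)\rangle$ and $b=p(z')/\langle p(z')\rangle$. Evaluating the estimates at $z$ and $z'$ gives $\langle(a-b)(a^\delta-b^\delta)\rangle=0$, so $a=b$.

2. At each input $x$, the function $\widehat p_\delta^{\,\delta}$ is a known multiple of the convolution of the posterior law of $F(x)$ with a Gaussian. For almost every $x$ it determines that law, and hence it determines $\widehat p_0$. Theorem 3.2 applies.

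3. Suppose $\Pi_z\ne\Pi_{z'}$. By Theorem 3.2, the two posterior laws of $p(y)$ differ for some $y$. Moments determine a law on a bounded interval, so $\langle p(y)^\delta\rangle_z-\langle p(y)^\delta\rangle_{z'}$ is a nonzero analytic function of $\delta>0$. It has countably many zeros, and there are countably many pairs $z,z'$. □

For any prescribed $\delta>0$, however, three points and two observations are enough for failure. Nor does it help to predict a fixed number of future observations jointly.

**Theorem 6.2 (Prediction horizon)** *Let $Z$ be finite with at least three points.*

1. *For every $\delta\in(0,1]$ and $n\ge2$, there is a prior for which $\widehat p_\delta$ is insufficient at sample size $n$.*
2. *The joint predictive distribution of the next $m\ge1$ observations is sufficient at sample size $n$, for every prior, if and only if $m\ge n$.*

***Proof:*** The joint predictive distribution is equivalent to the posterior averages of all polynomials in $p$ of degree at most $m$. Let $m\ge n$, and suppose $N,N'$ give the same averages. Applying this to $u=p^N/\langle p^N\rangle-p^{N'}/\langle p^{N'}\rangle$ gives $\langle u^2\rangle=0$, so the posteriors agree.

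For the negative statements it suffices to take three points, since one of them can then be split into equal parts. Let $N=[n-1,1,0]$, $N'=[0,0,n]$ and $g=p^N-p^{N'}$. In $\mathcal P_+$, the function $g$ vanishes exactly on the curve $p\propto[1,t^n,t]$, $t>0$, and changes sign across it.

Let $U$ be a finite dimensional space of continuous functions on $\mathcal P_+$ which contains the constants, and in which no nonzero member vanishes on the whole curve. Consider the functionals $u\mapsto g(p)u(p)$ on $U$, for $p$ off the curve. Their convex hull contains zero. Otherwise separation would give a nonzero $u\in U$ with $gu\ge0$, and this $u$ would vanish on the curve.

There is thus a finitely supported prior, with atoms off the curve, such that $\langle gu\rangle=0$ for all $u\in U$. Taking $u=1$ gives $\langle p^N\rangle=\langle p^{N'}\rangle$. Hence the two posteriors are different and have the same averages on $U$.

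For part 2 with $m<n$, take the homogeneous polynomials of degree $m$, which on $\mathcal P_+$ include all those of lower degree. On the curve, $p_1^ap_2^bp_3^c$ is a common factor times $t^{nb+c}$. These exponents are distinct because $c<n$, so $U$ is admissible. This also covers $\delta=1$ in part 1.

For $\delta<1$, take the span of $1,p_1^\delta,p_2^\delta,p_3^\delta$. A member vanishing on the curve gives

$$a_0(1+t+t^n)^\delta+a_1+a_2t^{n\delta}+a_3t^\delta=0.$$

The roots of $1+t+t^n$ are simple and nonzero, and only the first term branches there under analytic continuation. Hence $a_0=0$, and then all the coefficients vanish. □

# 7 Total Loss of Information

The preceding examples only confuse particular pairs of samples. One might still expect the ideal estimate to keep some fixed proportion of the information, or at least as much as one observation provides. Both expectations are false.

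**Theorem 7.1 (Total loss)** *For every $\delta\in(0,1]$ and $\epsilon>0$, there are a sample space, a finitely supported prior and a sample size $n$ such that*

$$I(p;z_1)\ge1/\epsilon,\qquad I\big(p;\widehat p_\delta[z_1,\dots,z_n]\big)\le\epsilon. \tag{7.1}$$

In this environment, $\widehat p_\delta$ holds at least $1/\epsilon$ nats after one observation, by Theorem 6.1, and at most $\epsilon$ after $n$. The estimate $\widehat p_0$ retains everything at every sample size. This proves (1.2).

The prior has three parts. The *signal* is a random set of rare points, and observing one of them raises the estimate at that point. *Decoys* raise the estimate in the same way when certain common points happen to be absent from the sample. This is far more frequent and says nothing about the signal. The two effects differ only slightly, and only in a space of low dimension. *Noise* distributions of very small prior probability hide that difference.

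***Proof:*** *Step 1: Parameters.* Put $B=\lceil6/\delta\rceil$, let the integer $r$ tend to infinity, and set

$$R=r^r,\quad d=r^B,\quad n=\lceil d\log2d\rceil,\quad M=\binom dr,\quad M'=\lfloor M/2\rfloor,$$

$$s=R^{-2},\qquad t=R^{-1},\qquad a=R^{-3}.$$

Constants may depend on $\delta$. We have

$$d,n=R^{o(1)},\qquad M=R^{B-1+o(1)},\qquad(1-r/d)^n=R^{-B+o(1)}. \tag{7.2}$$

Put $\rho=M'/M$ and $\rho'=(M'-1)/(M-1)$, and

$$\beta=(1-\rho')\left(\frac{ns}{M'}\right)^\delta,\qquad\Lambda=\left(\frac{1-1/n}{(1-s)(1-r/d)}\right)^n.$$

Then $\beta\le R^{-6+o(1)}$ and $\Lambda=R^{B+o(1)}$.

*Step 2: The environment.* An observation consists of a letter and $d+3$ marks $x_0,\dots,x_{d+2}\in[-1,1]$. There are $d$ *common* letters and $M$ *rare* letters. Match the rare letters $j$ bijectively with the sets $A_j$ of $r$ common letters. The base measure is counting measure on the letters times the uniform probability on the marks. Let $\nu$ give mass $s/M$ to each rare letter and $(1-s)/d$ to each common letter.

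The prior is proportional to the following weights.

- **Signal.** For each set $\xi$ of $M'$ rare letters, $p_\xi$ gives mass $s/M'$ to each letter of $\xi$ and $(1-s)/d$ to each common letter. The marks are independent and uniform. These distributions have equal weights, with total 1.

- **Decoys.** For each rare letter $j$, $p_j$ gives mass $1/n$ to $j$ and spreads the rest uniformly over the common letters outside $A_j$. The marks are independent and uniform. Each decoy has weight $\beta/\Lambda$.

- **Noise.** For $g=0,\dots,d+2$ there are two distributions, each of weight $a$, defined by
$$p_{g,\pm}^{\,\delta}=\kappa_g\,\nu^\delta h_g\,(1\pm\sigma_gx_g). \tag{7.3}$$
The function $h_0$ equals $1+t$ on the rare letters. For $1\le g\le d$, $h_g$ equals $1+t$ on the $g$th common letter. All other values of the $h_g$ are 1. We take $\sigma_{d+2}=1/(2n)$, and $\sigma_g=1/n$ otherwise.

The normalising constant $\kappa_g=1+O(t+n^{-2})$ is the same for both signs. The total prior probability of the decoys and the noise is

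$$\alpha\le M\beta/\Lambda+2(d+3)a=R^{-3+o(1)}. \tag{7.4}$$

*Step 3: Two kinds of sample.* Define the events

- $S_j$: the sample contains exactly one rare observation, its letter is $j$, and some letter of $A_j$ occurs.
- $E_j$: the sample contains no rare letter, and the set of absent common letters is exactly $A_j$.

On either event the signal distributions have average likelihood $\prod_i\nu(z_i)$. Give every distribution $p$ in the prior the coefficient

$$\text{(weight of }p)\times\prod_i p(z_i)/\nu(z_i).$$

Let $U$ be the sum of the pairs $(p^\delta,1)$ with these coefficients. Then $\widehat p_\delta^{\,\delta}$ is the first component of $U$ divided by the second, so $U$ determines the estimate.

The signal contributes 1 to the second component of $U$. To the first it contributes $\nu^\delta$ on the common letters. On a rare letter it contributes $(s/M')^\delta$ times the conditional probability that the letter lies in $\xi$. On $E_j$ this probability is $\rho$. On $S_j$ it is 1 for $j$ and $\rho'$ for the other rare letters.

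On $S_j$ every decoy has likelihood zero. On $E_j$ only $p_j$ survives, with coefficient $\beta$. At the letter $j$ it contributes $\beta n^{-\delta}=(1-\rho')(s/M')^\delta$.

Consequently, the contribution of signal and decoys on $E_j$, minus their contribution on $S_j$, has the same value $(s/M')^\delta(\rho-\rho')$ at *every* rare letter, including $j$. This difference therefore has the form $(\nu^\delta h,\beta)$, where $h$ depends only on the letter, is constant on the rare letters, and satisfies

$$\max|h|=O(\beta+1/M)\le R^{-5+o(1)}. \tag{7.5}$$

*Step 4: The noise hides the difference.* Put

$$V_g:=(p_{g,+}^{\,\delta},1)+(p_{g,-}^{\,\delta},1)=2(\kappa_g\nu^\delta h_g,1).$$

We claim that

$$(\nu^\delta h,\beta)=\sum_gc_gV_g,\qquad|c_g|\le R^{-4+o(1)}. \tag{7.6}$$

The function $h$ is a combination of $h_0-1,\dots,h_d-1$, with coefficients of size at most $\max|h|/t$.

Suppose $\delta<1$. The average of $(1+\sigma x)^{1/\delta}$ over $[-1,1]$ is $1+c\sigma^2+O(\sigma^4)$ with $c>0$. So $\kappa_{d+2}-\kappa_{d+1}$ has exact order $n^{-2}$. Hence $(\nu^\delta,0)$ and $(0,1)$ are combinations of $V_{d+1},V_{d+2}$ with coefficients $O(n^2)$. Using $V_g$ as well, the same bound holds for $(\nu^\delta(h_g-1),0)$. This gives (7.6).

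Suppose $\delta=1$. The second component of each pair is then the integral of the first, so only first components need be matched. That of $V_g-\kappa_gV_{d+1}$ is $2\kappa_g\nu(h_g-1)$, and (7.6) follows again.

The coefficient of $(p_{g,\pm}^{\,\delta},1)$ in $U$ is $a\kappa_g^{n/\delta}\lambda_gY_{g,\pm}$, where

$$\lambda_g=\prod_ih_g(z_i)^{1/\delta}=1+O(nt),\qquad Y_{g,\pm}=\prod_i(1\pm\sigma_gx_{g,i})^{1/\delta},$$

and $\kappa_g^{n/\delta}=1+o(1)$. The factor $\lambda_g$ depends only on the letters, and $Y_{g,\pm}$ only on the marks.

Fix one sequence of letters in $S_j$ and one in $E_j$, with factors $\lambda_g$ and $\lambda_g'$. By (7.6), the expression for $U$ in the second case is obtained from that in the first by the substitution

$$Y_{g,\pm}\ \longmapsto\ \frac{\lambda_g'}{\lambda_g}Y_{g,\pm}+\frac{c_g}{a\kappa_g^{n/\delta}\lambda_g}.$$

The multiplier is within $R^{-1+o(1)}$ of 1, and the shift has size at most $R^{-1+o(1)}$.

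Under any signal distribution, the marks are independent of the letters and of each other. Apply Lemma A.1 to each $g$, sum over $g$, and average over the two letter sequences. It follows that the law of the estimate given $S_j$ is within $R^{-1+o(1)}$, in total variation, of its law $Q_j$ given $E_j$.

*Step 5: The information in the estimate.* Let $P_\xi$ be the law of the estimate under $p_\xi$. Let $Q$ be the part of this law contributed by samples with no rare letter. Neither $Q$ nor the $Q_j$ depend on $\xi$.

Given that no rare letter and no letter of $A_j$ occurs, the probability that another common letter is absent is at most $de^{-n/d}\le1/2$. The disjoint events $E_j$ therefore have a common probability

$$b\ge\tfrac12(1-s)^n(1-r/d)^n=R^{-B+o(1)},\qquad\text{and}\qquad Q\ge b\sum_jQ_j.$$

The events $S_j$, $j\in\xi$, have a common probability $b'\le ns/M'$. By (7.2), $b'/b\le R^{-1+o(1)}$. The probability that a rare letter occurs but no $S_j$ does is at most

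$$(ns)^2+ns(1-r/d)^{n-1}\le R^{-4+o(1)}.$$

Put $G_\xi=b'\sum_{j\in\xi}Q_j$. This measure has mass at most $ns$, and $G_\xi\le(b'/b)Q$. Step 4 gives

$$\|P_\xi-Q-G_\xi\|_1\le R^{-3+o(1)}.$$

Write $H^2(P,P')=\int(\sqrt P-\sqrt{P'})^2$, which is at most $\|P-P'\|_1$. We also have

$$H^2(Q+G_\xi,Q)\le\int G_\xi^2/Q\le(b'/b)\,ns\le R^{-3+o(1)}.$$

By the triangle inequality, $H^2(P_\xi,P_{\xi'})\le R^{-3+o(1)}$ for all $\xi,\xi'$. By convexity the same bound holds for $H^2(P_\xi,\overline P)$, where $\overline P$ is the average over $\xi$.

For large $r$, any given set of at most $n$ rare letters lies in a uniformly chosen $\xi$ with probability at least $3^{-n}$. So $dP_\xi/d\overline P\le3^n$. We now use the inequality [BM98, Lemma 5]

$$K(P,P')\le\big(2+\log\|dP/dP'\|_\infty\big)H^2(P,P').$$

It gives $I(\xi;\widehat p_\delta\mid\text{signal})\le R^{-3+o(1)}$.

Let $\omega$ take one value on all the signal distributions and a separate value on each decoy and noise distribution. By (7.4) and $\log M=R^{o(1)}$, its entropy is at most $R^{-3+o(1)}$. The chain rule, conditioning on $\omega$, now gives

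$$I(p;\widehat p_\delta)\le R^{-3+o(1)},\qquad I(p;z_1)\ge(1-\alpha)\,s\log(M/M')\ge\tfrac12R^{-2}. \tag{7.7}$$

*Step 6: Products.* Take $J=\lceil R^{5/2}\rceil$ independent copies of the environment, so that an observation lies in $Z^J$ and $p$ is a product of $J$ independently chosen distributions. The posterior factorises, and the ideal estimate is the product of the $J$ ideal estimates. Information adds over independent copies. Hence one observation carries at least $\frac12R^{1/2}$ nats, and the estimate carries at most $R^{-1/2+o(1)}$. Taking $r$ large proves (7.1). □

# 8 Summary and Conclusions

Optimal generalisation and retention of information are separate requirements. Within the classes of losses considered here, we have found exactly when the first implies the second.

- Under (R), the ideal 0-estimate is minimal sufficient. Its mass can replace the sample size, and it can be updated without the data.
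- A regular loss always gives sufficient estimates if and only if its estimates preserve exponential families.
- Reverse cross entropy is the only smooth $f$-divergence which always gives sufficient estimates, in either $\mathcal P$ or $\widetilde{\mathcal P}$.
- To be sure of retaining $n$ observations, a predictive distribution must cover $n$ future ones.
- For every $\delta>0$, the exact ideal estimate can be almost independent of the true distribution while the data are arbitrarily informative.

In [ZR95] the divergence expresses the requirement of the task, and any $\delta$ may be appropriate. If the estimate must also serve as the memory of the learner in every environment, then $\delta=0$ is forced.

Theorem 7.1 uses a continuous sample space. We do not know whether the loss can be equally complete on finite ones.

# A Smoothness of the Noise Coefficients

**Lemma A.1** *Let $n\ge2$ and $1/(2n)\le\sigma\le1/n$. Let $x_1,\dots,x_n$ be independent and uniform on $[-1,1]$, and put $Y_\pm=\prod_i(1\pm\sigma x_i)^{1/\delta}$. The total variation distance between the laws of $(Y_+,Y_-)$ and $(\lambda Y_++c,\lambda Y_-+c)$ is at most*

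$$C_\delta\,n^2\big(|\lambda-1|+|c|\big)+2(3/4)^n.$$

***Proof:*** Put $\eta=|\lambda-1|+|c|$. We may assume that $n^2\eta$ is smaller than a constant depending on $\delta$, since otherwise the bound is trivial.

Except with probability $2(3/4)^n$, some $x_i$ lies in $[1/2,1]$ and another in $[-1,-1/2]$. Condition on the first index of each kind and on all the other values. The two remaining values $(x,x')$ are uniform on the square $\Omega=[1/2,1]\times[-1,-1/2]$. We have $(Y_+,Y_-)=\Phi(x,x')$, where $\Phi=\Phi_3\Phi_2\Phi_1$ and

$$\Phi_1(x,x')=(x+x',xx'),\qquad\Phi_2(u,v)=(1+\sigma u+\sigma^2v,\ 1-\sigma u+\sigma^2v),$$

$$\Phi_3(y_+,y_-)=(k_+y_+^{1/\delta},\ k_-y_-^{1/\delta}).$$

The numbers $k_\pm$ lie between positive constants depending only on $\delta$, and $\Phi_2\Phi_1(\Omega)\subset[1/4,4]^2$.

Let $A$ be the map $Y_\pm\mapsto\lambda Y_\pm+c$. On $[1/4,4]^2$, the map $\Phi_3^{-1}A\Phi_3$ is within $O(\eta)$ of the identity in the $C^1$ norm. The linear part of $\Phi_2$ is bounded, and its inverse has norm $O(n^2)$. Finally, $\Phi_1$ is a fixed smooth diffeomorphism on a neighbourhood of $\Omega$, since $x-x'\ge1$ on $\Omega$. Therefore $\Phi^{-1}A\Phi$ is defined on $\Omega$ and is within $O(n^2\eta)$ of the identity in the $C^1$ norm.

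Such a map is injective, has Jacobian $1+O(n^2\eta)$, and moves a fraction $O(n^2\eta)$ of $\Omega$ outside $\Omega$. It thus changes the uniform law by $O(n^2\eta)$ in total variation. Applying $\Phi$ and removing the conditioning completes the proof. □
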